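# The Dimension Needed to Preserve the SignGD Kernel in Subspace Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Malladi et al. (2023) proposed an explanation for the success of subspace fine-tuning: a random subspace of dimension $O(\epsilon^{-2}\log N)$ preserves the SGD kernel on $N$ examples up to error $\epsilon$. They also derived an asymmetric kernel for single-example SignGD, their model of early-stage Adam. We determine how far the first result extends to this second kernel. For $M$ parameters and every $\epsilon$ below an absolute constant, the worst-case dimension needed to preserve the SignGD kernel entrywise is
$$\Theta\big(\min\{M,\ N^2,\ N\epsilon^{-2}\log(2+\epsilon^2N)\}\big),$$
even when the linear reparametrization is chosen after seeing all gradients. With $M$ replaced by the width, the same expression gives the worst-case LoRA rank for a square fully connected layer, allowing any initialization of both factors. We also give tight bounds for nonlinear reparametrizations and, in a restricted range of $\epsilon$, for gradients whose mass is spread over many coordinates.

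## 1 Introduction

Language models are often fine-tuned in a small subspace of their parameters, and usually with Adam. When does such a run imitate full fine-tuning? How many trainable parameters does imitation take? Does it help to adapt the subspace to the task?

Malladi et al. (2023) study fine-tuning in the regime where a model is well approximated by its linearization. Write $g_i$ for the gradient of the model output on example $i$. In that regime, SGD is governed by the kernel $\langle g_i,g_j\rangle$. The Johnson–Lindenstrauss (JL) lemma then shows that a random subspace, or a LoRA adapter, of dimension $O(\epsilon^{-2}\log N)$ nearly preserves this kernel. To treat Adam, the same paper passes to SignGD with batch size one, which is governed by
$$\mathcal K(g_i,g_j)=\langle g_i,\operatorname{sign}g_j\rangle .$$
Its subspace theorems do not cover this kernel.

We show that the JL explanation does not carry over in the worst case, and we find the bound that replaces it. Our contributions, for $\epsilon$ below an absolute constant, are:

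1. **We determine the optimal dimension for linear reparametrizations, up to constants.** Unless capped by $M$, it exceeds the Euclidean dimension by a factor of about $N$. In particular, it can be far larger than the dimension of the span of the gradients (Theorem 4.1).
2. **We identify what controls the extra factor.** Suppose no coordinate of a gradient exceeds $\kappa$ times the mean magnitude of its coordinates. For $\kappa\ge40$ and $\epsilon\ge N^{-0.49}$, the factor $N$ becomes $\min\{\kappa,N\}$, and this is tight (Theorem 4.2).
3. **We show that the factor $N$ survives nonlinear reparametrization.** If the gradients may be replaced by arbitrary vectors, the optimal dimension is $\Theta(N\min\{N,\log(1/\epsilon)\})$ (Theorem 5.1).
4. **We determine the worst-case rank of LoRA for one square fully connected layer.** The lower bound allows data-dependent initializations and learning rates for both factors (Theorem 6.1).

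## 2 Related Work

**Kernel analyses of fine-tuning.** The closest work is Malladi et al. (2023), whose kernel and entrywise notion of preservation we use. Yang and Littwin (2023) derive infinite-width limits for adaptive optimizers and note that the sign kernel is specific to batch size one. Subspace training was studied by Li et al. (2018) and Aghajanyan et al. (2021), and LoRA is due to Hu et al. (2022). Jang et al. (2024) show that linearized fine-tuning admits solutions of rank $O(\sqrt N)$. Their result concerns reaching a good solution, whereas ours concerns reproducing the dynamics.

**Euclidean dimension reduction.** Larsen and Nelson (2017) proved the JL bound optimal in most of its range and proposed $\min\{M,N,\epsilon^{-2}\log(2+\epsilon^2N)\}$ as the general answer. Alon and Klartag (2017) proved this expression as a lower bound. One-bit sketches such as that of Zandieh et al. (2024) use $\langle Ax,\operatorname{sign}Ax'\rangle$ to estimate a Euclidean inner product. Our target already contains a sign.

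**Dimension reduction in $\ell_1$.** The quantity $\mathcal K(g,h)$ is the symmetric derivative of the $\ell_1$ norm at $h$ in direction $g$. There is no JL lemma for $\ell_1$ distances (Charikar and Sahai, 2002; Brinkman and Charikar, 2005). Exact embedding can require quadratic dimension (Ball, 1990), and Talagrand (1990) gives an upper bound of $O(N\epsilon^{-2}\log N)$. Li et al. (2020) prove lower bounds for subspace embeddings with polylogarithmic losses. These results concern values of the norm. We know of no earlier bound for the sign kernel.

**Sparse approximation.** Our upper bound is an application of a known method: repeated reweighting by partial colorings (Spencer, 1985; Lovett and Meka, 2015; Reis and Rothvoss, 2020). Lower bounds for sparse mixtures over a *fixed* dictionary are also classical (Althöfer, 1994). The difficulty here is that a linear map can create sign patterns that no original coordinate has. Our main construction makes those patterns useless.

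## 3 Preliminaries

### 3.1 The SignGD Kernel

We apply $\operatorname{sign}$ coordinatewise, with $\operatorname{sign}0=0$. Let $f(\xi;\theta)$ be a model with $M$ parameters, and put $g_i=\nabla_\theta f(\xi_i;\theta_0)$. Let $\chi$ be the derivative of the loss with respect to the output. A SignGD step on example $j$ with learning rate $\eta$ changes the linearized output on example $i$ by $-\eta\operatorname{sign}(\chi)\mathcal K(g_i,g_j)$. Note that
$$|\mathcal K(g,h)|\le\mathcal K(g,g)=\|g\|_1 .$$
Any list of vectors arises as the gradients of a linear model, for which the linearization is exact.

Subspace fine-tuning sets $\theta=\theta_0+P^\top\hat\theta$ with $P\in\mathbb R^{k\times M}$ and trains $\hat\theta$. Its gradients are $Pg_i$, so its kernel is $\mathcal K(Pg_i,Pg_j)$. Separate learning rates for the $k$ coordinates can be absorbed into the rows of $P$.

### 3.2 Preserving the Kernel

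**Definition 3.1 (Preservation).** Vectors $z_1,\dots,z_N\in\mathbb R^k$ *$\epsilon$-preserve* the kernel of nonzero vectors $g_1,\dots,g_N$ if
$$|\mathcal K(z_i,z_j)-\mathcal K(g_i,g_j)|\le\epsilon\|g_i\|_1\qquad\text{for all }i,j .$$
A matrix $P$ $\epsilon$-preserves the kernel if the vectors $z_i=Pg_i$ do.

The definition is unchanged when a pair $(g_i,z_i)$ is multiplied by a positive number. We may therefore assume $\|g_i\|_1=1$. In particular, our lower bounds also hold if error is measured against the largest kernel entry, as in Malladi et al.

**Remark 3.2.** For the logistic loss with labels $y_j=\pm1$, we have $\operatorname{sign}\chi=-y_j$. Steps on examples $j_1,\dots,j_T$ then change the linearized output on example $i$ by $\eta\sum_sy_{j_s}\mathcal K(g_i,g_{j_s})$. So Definition 3.1 holds exactly when every such run is reproduced within $\epsilon\eta T\|g_i\|_1$.

**Definition 3.3 (Spikiness).** The *spikiness* of a nonzero $g\in\mathbb R^M$ is $M\|g\|_\infty/\|g\|_1$.

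Throughout, we write
$$J(N,\epsilon)=\min\{N,\ \epsilon^{-2}\ln(2+\epsilon^2N)\},\qquad J(N,0)=N .$$
All implicit constants are absolute. We take $\epsilon_0=10^{-8}$ and make no attempt to optimize it.

## 4 Theory: The Optimal Dimension of a Subspace

Let $k^*(M,N,\epsilon)$ be the least $k$ such that any $N$ nonzero vectors in $\mathbb R^M$ admit an $\epsilon$-preserving matrix with $k$ rows. The matrix may depend on the vectors.

**Theorem 4.1.** *For all $M,N\ge1$ and $0\le\epsilon\le\epsilon_0$,*
$$k^*(M,N,\epsilon)=\Theta\big(\min\{M,\ N\cdot J(N,\epsilon)\}\big).$$
*The upper bound is attained by selecting and rescaling coordinates. The lower bound holds for vectors with integer entries of magnitude $O(N^4)$.*

*Proof sketch (full proofs in Appendices A and B).* For the upper bound, we repeatedly delete a constant fraction of the coordinates using a partial coloring.

For the lower bound, split the coordinates into about $N$ blocks, each a copy of a grid with about $J$ points. Vectors built from a Hadamard matrix force every row of $P$ to serve at most one block. It remains to show that each block needs $\Omega(J)$ rows.

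We include pairs of vectors $\mathbf 1\pm Y$, where $Y$ vanishes on a combinatorial rectangle of the grid and is large elsewhere. Averaging the two kernel entries gives the area of the rectangle. A row $u$ of $P$ contributes to that average only if $|u(Y)|\le|u(\mathbf 1)|$. We choose the values of $Y$ so that, apart from a few exceptions, this happens only when the rectangle contains one particular grid point assigned to $u$. The rows serving a block thus define a sparse measure on the grid, and every sparse measure gives too little mass to many rectangles. ∎

For SGD, projecting onto the span of the gradients preserves the kernel exactly with $k\le N$. For SignGD with $M\ge N^2$, already $\epsilon\le\min\{\epsilon_0,N^{-1/2}\}$ forces $k=\Omega(N^2)$. This is possible because SignGD depends on the coordinate system. No argument based only on the rank of an $N\times N$ matrix could give such a bound.

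The hard instances contain gradients concentrated on one block. The next result measures the role of this concentration. Define $k^*_\kappa$ like $k^*$, but over vectors of spikiness at most $\kappa$.

**Theorem 4.2.** *For $\kappa\ge40$ and $N^{-0.49}\le\epsilon\le\epsilon_0$,*
$$k^*_\kappa(M,N,\epsilon)=\Theta\Big(\min\Big\{M,\ \frac{\min\{\kappa,N\}\log N}{\epsilon^2}\Big\}\Big).$$
*Moreover, for any $\kappa\ge1$ and $0<\epsilon\le1$, sampling $k$ coordinates independently and uniformly and scaling by $M/k$ is $\epsilon$-preserving for such vectors with probability at least $1-2N^2e^{-k\epsilon^2/(4\kappa)}$.*

In the first range, when $\kappa\le N$, adapting the subspace to the data therefore improves the worst-case dimension by at most a constant factor.

**Remark 4.3.** A Gaussian matrix cannot replace coordinate sampling here. The vectors $g=(2,1)$ and $h=(1,-2)$ are orthogonal, and $\mathcal K(g,h)=\|g\|_1/3$. If $P$ has i.i.d. centered Gaussian entries, then $Pg$ and $Ph$ are independent, so $\mathcal K(Pg,Ph)$ is symmetric about zero. For $\epsilon<1/3$, preservation fails with probability at least $1/2$ for every $k$.

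## 5 Nonlinear Reparametrizations

Any model with $k$ trainable parameters has a SignGD kernel of the form $\mathcal K(z_i,z_j)$ with $z_i\in\mathbb R^k$. A lower bound for arbitrary $z_i$ therefore covers adapters, prefixes and changes of architecture.

**Theorem 5.1.** *Let $0\le\epsilon\le\epsilon_0$. The least $k$ such that the kernel of any $N$ nonzero vectors, in any dimension, is $\epsilon$-preserved by some vectors in $\mathbb R^k$ is*
$$\Theta\big(N\min\{N,\log(1/\epsilon)\}\big).$$

*Proof sketch (full proof in Appendix C).* Give each row of the kernel its own coordinates, and store the binary digits of its entries as signs. For the lower bound, combine the Hadamard argument with a volume bound. ∎

If the $g_i$ are linearly independent, every choice of $z_i$ is realized by a linear map. So the stronger dependence on $\epsilon$ and the logarithm in Theorem 4.1 come from linear relations among the gradients. The factor $N$ does not.

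## 6 The Rank of LoRA

Consider a fully connected layer $W\in\mathbb R^{n\times n}$, used once per example. Its gradient on example $i$ is $\delta_ix_i^\top$, where $x_i$ is the input to the layer and $\delta_i$ is the gradient at its output. Full fine-tuning of this layer has kernel $\mathcal K(\delta_i,\delta_j)\mathcal K(x_i,x_j)$.

LoRA adds a product $BA$ with $B\in\mathbb R^{n\times k}$ and $A\in\mathbb R^{k\times n}$. We allow both factors to start at arbitrary values, with their initial product subtracted from the frozen weight. The gradients with respect to $B$ and $A$ are $\delta_i(Ax_i)^\top$ and $(B^\top\delta_i)x_i^\top$. The kernel is therefore
$$\mathcal K(\delta_i,\delta_j)\,\mathcal K(Ax_i,Ax_j)+\mathcal K(B^\top\delta_i,B^\top\delta_j)\,\mathcal K(x_i,x_j).\tag{1}$$
Separate learning rates for the factors amount to rescaling $A$ and $B$ in (1).

**Theorem 6.1.** *Let $0\le\epsilon\le\epsilon_0$. Consider the least $k$ such that, for any $N$ pairs of nonzero vectors $(\delta_i,x_i)$, some $A$ and $B$ make (1) agree with the full kernel within $\epsilon\|\delta_i\|_1\|x_i\|_1$ for all $i,j$. This rank is*
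$$\Theta\big(\min\{n,\ N\cdot J(N,\epsilon)\}\big).$$

*Proof sketch (full proof in Appendix D).* For the upper bound, take $B=0$ and apply Theorem 4.1 to the inputs. For the lower bound, place a hard instance on each side of the layer. One of the two factors must then preserve its kernel alone. ∎

For example, with $N=\lceil\sqrt n\rceil$ examples and $\epsilon\le\min\{\epsilon_0,n^{-1/4}\}$, the worst-case rank is $\Omega(n)$. Rank $N$ reproduces the SGD kernel of the same examples exactly.

## 7 Conclusion

The JL account of subspace fine-tuning depends on the optimizer. In the worst case, preserving the SignGD kernel costs a further factor of about $N$, up to the point where no compression remains. When gradients are spread over many coordinates, a comparable guarantee holds for coordinate sampling.

These results have limits. They concern single-example SignGD in the kernel regime, and do not cover momentum or larger batches. They are worst-case statements about reproducing full fine-tuning, so they do not say that LoRA with Adam must perform poorly. It may succeed while following a different kernel. Measuring the spikiness of gradients in pre-trained language models would show how much Theorem 4.2 guarantees in practice.

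## Appendix A. Upper Bounds

Assume $\|g_i\|_1=1$ for all $i$. We use the following result.

**Lemma A.1 (Lovett and Meka, 2015).** *Let $v_1,\dots,v_r\in\mathbb R^s$ and $\lambda\ge0$ satisfy $re^{-\lambda^2/16}\le s/16$. Then some $x\in[-1,1]^s$ has at least $s/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle x,v_j\rangle|\le\lambda\|v_j\|_2$ for all $j$.*

The original statement gives coordinates arbitrarily close to $\pm1$. This form follows by compactness.

*Proof of the upper bound in Theorem 4.1.* For $w\in\mathbb R^M_{\ge0}$, put
$$K^w_{ij}=\sum_aw_a\,g_i(a)\operatorname{sign}g_j(a).$$
This is the kernel after keeping the coordinates in the support of $w$ and rescaling them by $w$. By Carathéodory's theorem for cones in $\mathbb R^{N^2}$, some $w$ with support size at most $\min\{M,N^2\}$ reproduces the kernel exactly. This settles $\epsilon=0$. For $\epsilon>0$, start from this $w$.

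Suppose the current $w$ has support size $k\le N^2$ and that $K^w_{ii}\le2$ for all $i$. Then $\sum_aw_a\sum_i|g_i(a)|\le2N$. So the support contains a set $I$ of at least $k/2$ coordinates on which $w_a\sum_i|g_i(a)|\le4N/k$. The $N^2$ vectors
$$v_{ij}=\big(w_ag_i(a)\operatorname{sign}g_j(a)\big)_{a\in I}$$
satisfy $\|v_{ij}\|_2^2\le\|v_{ij}\|_\infty\|v_{ij}\|_1\le8N/k$.

Apply Lemma A.1 with $\lambda^2=16\ln(32N^2/k)$. After negating $x$ if necessary, at least $k/8$ of its coordinates equal $-1$. Replace $w_a$ by $(1+x_a)w_a$ for $a\in I$. The support size falls to at most $7k/8$, and each kernel entry changes by at most
$$e(k)=\sqrt{128\,(N/k)\ln(32N^2/k)} .$$

Repeat while $k>k_0:=CN\epsilon^{-2}\ln(2+\epsilon^2N)$. If $k_0\ge N^2$, no step is taken. Otherwise $e(k)\le\sqrt{k_0/k}\,e(k_0)$ for $k_0\le k\le N^2$. The support sizes fall geometrically, so at every stage the accumulated error is at most
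$$e(k_0)\sum_{s\ge0}(7/8)^{s/2}\le16\,e(k_0)\le\epsilon$$
for a large absolute constant $C$. This also maintains $K^w_{ii}\le2$. The final support has size at most $\min\{M,N^2,k_0\}$. ∎

*Proof of the upper bound in Theorem 4.2.* For a uniform coordinate $a$, the variable $X=Mg_i(a)\operatorname{sign}g_j(a)$ has mean $\mathcal K(g_i,g_j)$. It satisfies $|X|\le\kappa$ and $\mathbb EX^2\le\kappa\,\mathbb E|X|\le\kappa$. By Bernstein's inequality, the mean of $k$ independent copies deviates by more than $\epsilon$ with probability at most $2e^{-k\epsilon^2/(4\kappa)}$.

A union bound over $i,j$ proves the sampling statement. Together with the upper bound in Theorem 4.1, it gives the upper bound on $k^*_\kappa$. ∎

## Appendix B. The Lower Bound for Linear Maps

### B.1 Each Coordinate Serves One Block

Let $b$ be a power of two, and let $H$ be a $b\times b$ Hadamard matrix. Split the original coordinates into $b$ blocks of equal size. Define two families of vectors:

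- $p_\beta$ is the indicator of block $\beta$, scaled so that $\|p_\beta\|_1=1$;
- $c_s$ equals $H_{s\beta}$ throughout block $\beta$, for each $\beta$.

Thus $\mathcal K(p_\beta,c_s)=H_{s\beta}$. The following lemma does not use linearity.

**Lemma B.1.** *Suppose vectors $z(p_\beta),z(c_s)\in\mathbb R^k$ $\epsilon$-preserve the kernel of these $2b$ vectors. Then there are a block $\beta$ and a set $U\subseteq[k]$ with*
$$|U|\le k/b,\qquad\|z(p_\beta)\|_1\le1+\epsilon,\qquad\sum_{u\notin U}|z_u(p_\beta)|\le8\epsilon .$$

*Proof.* Put $\rho_{u\beta}=b^{-1}\sum_sH_{s\beta}\operatorname{sign}z_u(c_s)$. Orthogonality of $H$ gives $\sum_\beta\rho_{u\beta}^2\le1$. Hence the sets $U_\beta=\{u:|\rho_{u\beta}|\ge3/4\}$ are disjoint. Choose $\beta$ with $|U_\beta|\le k/b$, and let $U=U_\beta$.

The diagonal kernel entry at $p_\beta$ gives $\|z(p_\beta)\|_1\le1+\epsilon$. Also,
$$\sum_uz_u(p_\beta)\rho_{u\beta}=\frac1b\sum_sH_{s\beta}\,\mathcal K\big(z(p_\beta),z(c_s)\big)\ge1-\epsilon .$$
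It follows that $\sum_u|z_u(p_\beta)|(1-|\rho_{u\beta}|)\le2\epsilon$. All terms are nonnegative, and $1-|\rho_{u\beta}|>1/4$ outside $U$. ∎

### B.2 Sparse Measures Underweight Many Rectangles

Fix integers $q\ge1$ and $m\ge2000$. In Sections B.2 to B.4, set
$$\Omega=[qm]\times[m],\qquad G=|\Omega|=qm^2,\qquad d=qm+m,\qquad\epsilon=10^{-4}/m .$$
The grid $\Omega$ has $d$ *lines*, namely its rows and its columns. A *rectangle* is a product $R=S\times T$ of a set of rows and a set of columns.

Call a nonnegative measure $\mu$ on $\Omega$ *sparse* if its total mass is at most $1+\epsilon$ and its support has at most $G/4$ points. Say that $\mu$ *underweights* $R$ if
$$\mu(R)\le|R|/G-16\epsilon .$$

**Lemma B.2.** *Let $\mu$ be sparse, and choose $S\subseteq[qm]$ and $T\subseteq[m]$ independently and uniformly. With probability at least $200^{-q}$, we have $|T|\le3m/4$ and $\mu$ underweights $S\times T$.*

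*Proof.* For each row $a$, put $Z_a=\sum_{a'\in T}(\mu(a,a')-1/G)$. Let $\tau=\sqrt m/(100G)$.

*Choosing $T$.* At least $qm/2$ rows contain at most $m/2$ support points. For such a row, condition on which of its support columns lie in $T$. Then $GZ_a$ is a constant minus a $\operatorname{Binomial}(m',1/2)$ variable with $m'\ge m/2$. Each atom of this variable has mass at most $\sqrt{2/m}$, so
$$\Pr[|Z_a|<\tau]\le(\sqrt m/50+1)\sqrt{2/m}\le1/16 .$$
By Markov's inequality, with probability at least $7/8$ there are at least $qm/4$ rows with $|Z_a|\ge\tau$.

Next, $|T|\le3m/4$ with probability at least $7/8$. Finally, the values of $\sum_aZ_a$ at $T$ and at its complement add up to $\mu(\Omega)-1\le\epsilon$. So $\sum_aZ_a\le\epsilon/2$ with probability at least $1/2$. All three events hold together with probability at least $1/4$. Fix such a $T$.

*Choosing $S$.* Let $\sigma_a=1$ for $a\in S$ and $\sigma_a=-1$ otherwise. Then
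$$\mu(R)-|R|/G=\tfrac12\sum_aZ_a+\tfrac12\sum_a\sigma_aZ_a .$$
Form $q$ disjoint groups of $\lfloor m/4\rfloor$ rows with $|Z_a|\ge\tau$. The sum $X$ of $\sigma_aZ_a$ over one group is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr[X^2\ge\mathbb EX^2/2]\ge1/12$. Since $\lfloor m/4\rfloor/2\ge m/9$,
$$\Pr[X\le-\tau\sqrt m/3]\ge1/24 .$$

The groups are independent, and the remaining rows independently have a nonpositive sum with probability at least $1/2$. So with probability at least $24^{-q}/2$,
$$\mu(R)-|R|/G\le\frac\epsilon4-\frac{q\tau\sqrt m}6=\frac\epsilon4-\frac1{600m}\le-16\epsilon .$$
The overall probability is at least $24^{-q}/8\ge200^{-q}$. ∎

We now use a consequence of the relative approximation theorem (Li et al., 2001; Har-Peled and Sharir, 2011). Take a set system of VC dimension at most $D\ge1$ on a finite probability space, and let $0<p\le1/2$. For every $t\ge C(D/p)\ln(1/p)$, there is a sequence of $t$ points such that each set of probability at least $p$ contains at least $pt/2$ of them. Here $C$ is an absolute constant.

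**Lemma B.3.** *There are an absolute constant $C_1\ge2$ and rectangles $R_j=S_j\times T_j$, $j\in[t]$, with $d\le t\le C_1^qm^2/2$ and $|T_j|\le3m/4$, such that every sparse measure underweights $R_j$ for more than $d/\epsilon$ indices $j$.*

*Proof.* Use the distribution of Lemma B.2, conditioned on $|T|\le3m/4$. For each sparse $\mu$, the underweighted rectangles have probability at least $p=200^{-q}$. They are described by one affine inequality in the indicator vector $\mathbf 1_R\in\mathbb R^G$. So these sets have VC dimension at most $G+1$.

Take $t=\lceil C_0q^2m^2200^q\rceil$ with $C_0$ a large absolute constant. The theorem applies, and $pt/2>2\cdot10^4qm^2\ge d/\epsilon$. ∎

### B.3 Coefficients That Rarely Cancel

**Lemma B.4.** *Let $\Lambda_1,\dots,\Lambda_t\subseteq[d]$ and $L=6t^2d^2$. There are vectors $y_j\in\mathbb Z^d$, with $y_{j\ell}\in(L,2L]$ for $\ell\in\Lambda_j$ and $y_{j\ell}=0$ otherwise, that have the following property. For every $v\in\mathbb R^d$ and every $\ell$ with $v_\ell\ne0$, fewer than $2d$ indices $j$ satisfy*
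$$\ell\in\Lambda_j\quad\text{and}\quad|\langle y_j,v\rangle|\le d\,|v_\ell| .\tag{2}$$

*Proof.* Choose the nonzero entries independently and uniformly. Fix $\ell$ and a set $I$ of $2d$ indices $j$ with $\ell\in\Lambda_j$. Condition on all entries $y_{j\ell'}$ with $\ell'\ne\ell$. The columns $(y_{j\ell'})_{j\in I}$, for $\ell'\ne\ell$, span a subspace $V\subseteq\mathbb R^I$ of dimension $r<d$. If some $v$ with $v_\ell\ne0$ satisfies (2) for every $j\in I$, then the column $(y_{j\ell})_{j\in I}$ is within $\ell_\infty$ distance $d$ of $V$.

Choose $r$ coordinates on which a basis of $V$ has the largest absolute determinant. By Cramer's rule, every other coordinate on $V$ is a linear combination of these, with coefficients in $[-1,1]$. Expose the corresponding $r$ entries of the column. For the column to be within distance $d$ of $V$, each remaining entry must lie within $(r+1)d\le d^2$ of a known number.

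There are at least $d$ remaining entries, so this has probability at most $(3d^2/L)^d$. A union bound over $\ell$ and $I$ bounds the failure probability by
$$d\,t^{2d}(3d^2/L)^d=d\,2^{-d}<1 .\qquad∎$$

### B.4 The Hard Instance

**Proposition B.5.** *Let $b$ be a power of two, $q\ge1$, $m\ge2000$ and $\epsilon=10^{-4}/m$. There are at most $2b+C_1^qm^2$ vectors in $\mathbb R^{bqm^2}$, of spikiness at most $\max\{b,20\}$, for which every $\epsilon$-preserving matrix has more than $bqm^2/4$ rows.*

*Proof.* **Construction.** Index the coordinates by $[b]\times\Omega$, and include the $2b$ vectors of Section B.1. For a line $\ell$ of the grid, let $e_\ell$ be the indicator of $[b]\times\ell$.

Take the rectangles of Lemma B.3. Let $\Lambda_j$ consist of the rows outside $S_j$ and the columns outside $T_j$. A grid point lies outside $R_j$ exactly when it lies on a line in $\Lambda_j$. With the coefficients of Lemma B.4, include the $2t$ vectors
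$$h_j^\pm=\mathbf 1\pm Y_j,\qquad Y_j=\sum_{\ell\in\Lambda_j}y_{j\ell}\,e_\ell .$$

The vector $Y_j$ vanishes on $[b]\times R_j$ and takes values in $[L+1,4L]$ elsewhere. So $\|h^\pm_j\|_\infty\le4L+1$, and at least a quarter of the entries of $h_j^\pm$ have magnitude at least $L$. Its spikiness is therefore at most $20$. The vectors $p_\beta$ and $c_s$ have spikiness $b$ and $1$. For every block $\beta$,
$$\tfrac12\big(\mathcal K(p_\beta,h_j^+)+\mathcal K(p_\beta,h_j^-)\big)=|R_j|/G .\tag{3}$$

**From a matrix to a sparse measure.** Suppose $P$ is $\epsilon$-preserving and has at most $bG/4$ rows. Take $\beta$ and $U$ from Lemma B.1, so that $|U|\le G/4$. Regard each row $u$ of $P$ as a linear functional, and give it weight $w_u=|u(p_\beta)|$.

The vectors $e_\ell$ sum to $\mathbf 1$ over the grid rows, and also over the grid columns. So whenever $u(\mathbf 1)\ne0$, we can choose one grid row and one grid column that both satisfy
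$$|u(e_\ell)|\ge|u(\mathbf 1)|/d>0 .\tag{4}$$
Let $\omega(u)\in\Omega$ be their intersection. Define $\mu$ by placing mass $w_u$ at $\omega(u)$ for every $u\in U$ with $u(\mathbf 1)\ne0$. By Lemma B.1, $\mu$ is sparse.

**Few exceptions.** Say that $u$ *fires* on $j$ if $u(\mathbf 1)\ne0$ and $|u(Y_j)|\le|u(\mathbf 1)|$. If $u$ does not fire on $j$, then
$$\operatorname{sign}u(h_j^+)+\operatorname{sign}u(h_j^-)=0 .\tag{5}$$

Call a firing *exceptional* if $\omega(u)\notin R_j$. In that case, one of the two lines $\ell$ through $\omega(u)$ belongs to $\Lambda_j$. By (4), this line satisfies (2) for the vector $v=(u(e_{\ell'}))_{\ell'}$. Lemma B.4 shows that each $u$ has fewer than $4d$ exceptional firings.

Let $E_j$ be the total weight of the rows in $U$ that fire exceptionally on $j$. Then
$$\sum_jE_j\le4d(1+\epsilon)\le5d .\tag{6}$$

**Contradiction.** By (3), (5) and Lemma B.1,
$$\frac{|R_j|}G-\epsilon\le\tfrac12\big(\mathcal K(Pp_\beta,Ph_j^+)+\mathcal K(Pp_\beta,Ph_j^-)\big)\le\sum_{u\text{ fires on }j}w_u\le8\epsilon+\mu(R_j)+E_j .$$
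Hence $E_j\ge7\epsilon$ whenever $\mu$ underweights $R_j$. By Lemma B.3, this happens for more than $d/\epsilon$ indices. So $\sum_jE_j>7d$, contradicting (6). ∎

### B.5 Choice of Parameters

**Corollary B.6.** *For $\kappa\ge40$ and $0\le\epsilon\le5\epsilon_0$,*
$$k^*_\kappa(M,N,\epsilon)=\Omega\big(\min\{M,\ \min\{\kappa,N\}\,J(N,\epsilon)\}\big).$$

*Proof.* At least one row is always needed, so we may assume that $M$ and $N$ exceed a large absolute constant. Let $b$ be the largest power of two not exceeding $\min\{\kappa/2,N/4\}$. Set
$$m=\Big\lfloor\min\Big\{\frac{10^{-4}}\epsilon,\sqrt{\frac N{2C_1}}\Big\}\Big\rfloor\ge2000,\qquad q=\Big\lfloor\log_{C_1}\frac N{2m^2}\Big\rfloor\ge1 .$$
Then $2b+C_1^qm^2\le N$ and $\epsilon\le10^{-4}/m$.

If the second term attains the minimum defining $m$, then $m^2=\Omega(N)$. Otherwise $m=\Omega(1/\epsilon)$ and $q=\Omega(\ln(2+\epsilon^2N))$. In both cases $qm^2=\Omega(J(N,\epsilon))$.

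If $bqm^2>M$, repeatedly halve $b$ or lower $q$ or $m$ by one, keeping $b,q\ge1$ and $m\ge2000$. Stop as soon as $bqm^2\le M$. Each step loses at most a factor of two, so the final product is at least $M/2$.

Apply Proposition B.5. To place its vectors in $\mathbb R^M$, repeat every coordinate $\lfloor M/(bqm^2)\rfloor$ times and append zeros. This linear operation multiplies the kernel by a constant and at most doubles the spikiness, so the lower bound carries over. Repeating vectors brings their number to $N$. ∎

Taking $\kappa=\max\{N,40\}$ proves the lower bound in Theorem 4.1. Once each $p_\beta$ is rescaled to an indicator, all entries are integers of magnitude at most $4L+1=O(N^4)$.

For $N^{-0.49}\le\epsilon\le\epsilon_0$ we have $J(N,\epsilon)=\Theta(\epsilon^{-2}\log N)$. This proves the lower bound in Theorem 4.2.

## Appendix C. Proof of Theorem 5.1

*Upper bound.* Appendix A shows that $N^2$ coordinates suffice exactly. For $\epsilon>0$, normalize $\|g_i\|_1=1$ and put $r=\lceil\log_2(2/\epsilon)\rceil$. Choose signs $\sigma_{ijs}\in\{\pm1\}$, with $\sigma_{iis}=1$, such that
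$$\Big|\mathcal K(g_i,g_j)-\sum_{s=1}^r2^{-s}\sigma_{ijs}\Big|\le2^{-r}\le\epsilon/2 .$$
Define $z_j\in\mathbb R^{[N]\times[r]}$ by $z_j(j,s)=2^{-s}$, and by $z_j(i,s)=\epsilon\sigma_{ijs}/(2Nr)$ for $i\ne j$.

In $\mathcal K(z_i,z_j)$, the coordinates $(i,s)$ contribute $\sum_s2^{-s}\sigma_{ijs}$. All other coordinates together contribute at most $\epsilon/2$ in absolute value. So $Nr$ coordinates suffice.

*Lower bound.* We may assume $N\ge8$. By monotonicity in $\epsilon$, we may also assume $\epsilon>0$. Let $b$ be the largest power of two not exceeding $N/4$, and set
$$t=\lfloor N/2\rfloor,\qquad r=\big\lfloor\tfrac14\min\{t,\log_3(1/\epsilon)\}\big\rfloor\ge1 .$$
Let $Q\subseteq\mathbb R^t$ be the set of sums $\sum_{u=1}^rw_u\sigma_u$ with $\|w\|_1\le2$ and $\sigma_u\in\{-1,0,1\}^t$.

The weights have an $\epsilon$-net in $\ell_1$ of size at most $(5/\epsilon)^r$. So the points within $\ell_\infty$ distance $9\epsilon$ of $Q$ are covered by at most $3^{tr}(5/\epsilon)^r$ closed cubes of radius $10\epsilon$. The fraction of $[-1,1]^t$ that these cubes cover is at most
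$$3^{tr}(5/\epsilon)^r(10\epsilon)^t\le(15\sqrt\epsilon)^t<1 .$$
Choose a rational point $v\in[-1,1]^t$ outside the cubes.

For a suitable common block size, there are $\pm1$ vectors $h_1,\dots,h_t$ such that $h_j$ has mean $v_j$ on each of $b$ blocks. Add the $2b$ vectors of Section B.1. This gives at most $N$ vectors, with $\mathcal K(p_\beta,h_j)=v_j$.

Suppose their kernel is $\epsilon$-preserved in dimension $k\le br$. Lemma B.1 gives $\beta$ and $U$ with $|U|\le r$, $\|z(p_\beta)\|_1\le2$ and
$$\Big|v_j-\sum_{u\in U}z_u(p_\beta)\operatorname{sign}z_u(h_j)\Big|\le9\epsilon\qquad\text{for all }j .$$
This puts $v$ within $9\epsilon$ of $Q$, a contradiction. Hence $k>br=\Omega(N\min\{N,\log(1/\epsilon)\})$. ∎

## Appendix D. Proof of Theorem 6.1

*Upper bound.* Set $B=0$, and let $A$ be an $\epsilon$-preserving matrix for $x_1,\dots,x_N$ from Theorem 4.1. Since $|\mathcal K(\delta_i,\delta_j)|\le\|\delta_i\|_1$, the error in (1) is at most $\epsilon\|\delta_i\|_1\|x_i\|_1$.

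*Lower bound.* The case $N=1$ is trivial. Otherwise, let $X$ be a hard list of $\lfloor N/2\rfloor$ vectors in $\mathbb R^n$ for error $3\epsilon$, given by Corollary B.6 with $\kappa=\max\{N,40\}$. Normalize them in $\ell_1$ and fix $x_0\in X$. As the pairs $(\delta_i,x_i)$, take $(x_0,x)$ and $(x,x_0)$ for all $x\in X$. They are realized by the model $f((\delta,x);W)=\delta^\top Wx$.

Suppose $A$ and $B$ achieve error $\epsilon$. The diagonal entry at $(x_0,x_0)$ gives
$$\|Ax_0\|_1+\|B^\top x_0\|_1\le1+\epsilon .$$
The instance is symmetric in the two sides of the layer, so we may assume $\alpha:=\|B^\top x_0\|_1\le2/3$. For the pairs $(x_0,x)$ and $(x_0,x')$, formula (1) gives
$$\big|\mathcal K(Ax,Ax')-(1-\alpha)\mathcal K(x,x')\big|\le\epsilon .$$
So $A/(1-\alpha)$ is $3\epsilon$-preserving for $X$. Since $J(\lfloor N/2\rfloor,3\epsilon)=\Theta(J(N,\epsilon))$, the matrix $A$ has $\Omega(\min\{n,N\cdot J(N,\epsilon)\})$ rows. ∎
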